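# A Short Convergence Proof for Rank-one Matrix Sensing

Claude

*Autonomous unpublished manuscript*

## Abstract

In approximate rank-one matrix sensing, one is given pairs $(u_i,b_i)\in\mathbb R^n\times[-R,R]$ for $i\in[m]$ and seeks a matrix $A$ with $|u_i^\top Au_i-b_i|\le\delta$ for every $i$. Qin, Song and Zhang [QSZ23] showed that, for orthonormal $u_i$, a normalized stochastic gradient method finds one in $\widetilde O(m^{3/2}n^2R\delta^{-1})$ time. Their proof is a second-order analysis of the expected value of a $\cosh$ potential. We prove the same theorem, for the same algorithm, without estimating the potential. The residuals lie in a cube, and the cube shrinks by a fixed amount once every measurement has been sampled. The proof needs only one inequality for $\sinh$ and a union bound. It gives an exponentially small failure probability and extends to nearly orthogonal measurements.

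## 1 Introduction

Matrix sensing asks for a matrix that agrees with given linear measurements. In the rank-one version, each measurement is the value of a quadratic form at a known vector. Much of the literature assumes that the unknown matrix has low rank and aims to recover it exactly. Qin, Song and Zhang [QSZ23] drop the rank assumption and ask how quickly the measurements can be matched approximately.

**Problem 1.1** (Approximate matrix sensing). *The input consists of unit vectors $u_1,\dots,u_m\in\mathbb R^n$, numbers $b_1,\dots,b_m\in[-R,R]$ and an accuracy $\delta>0$. Find $A\in\mathbb R^{n\times n}$ with*
$$|u_i^\top Au_i-b_i|\le\delta\qquad\forall i\in[m].\tag{1}$$

Two remarks fix the scope. First, the main theorem of [QSZ23] (their Theorem 6.1) assumes that the $u_i$ are orthogonal, and their appendices relax this to $|\langle u_i,u_j\rangle|\le 1/(10m)$ for $i\ne j$. We treat both settings.

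Second, for orthogonal vectors the matrix $\sum_i b_iu_iu_i^\top$ satisfies (1). A footnote of [QSZ23] records this formula and sets it aside. The formula says nothing about the convergence of stochastic gradient descent (SGD), and it fails in general for nearly orthogonal vectors. We do not use it. We prove the theorem in its strong form [QSZ23, Lemma 6.4], keeping the original initialization, sampling rule, update and last-iterate output.

Our contributions are as follows.

- We replace the potential analysis by one deterministic lemma about a single coordinate (Lemma 5.3). No Taylor expansion, Hessian, or moment of the stochastic gradient appears.
- The lemma handles full-batch and stochastic descent together. It bounds the failure probability of the latter by $2^{-8\sqrt mR/\delta}$.
- The lemma also gives convergence of SGD for nearly orthogonal vectors (Appendix A). In that setting, [QSZ23, Lemma E.2] states a one-step bound and omits its proof.

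**Theorem 1.2** (Informal version of Theorems 5.1 and A.1). *For orthogonal or nearly orthogonal measurement vectors and any batch size $B$, the algorithm of [QSZ23] solves Problem 1.1 with high probability in $\widetilde O(m^{3/2}B^{-1}R\delta^{-1})$ iterations of cost $O(Bn^2)$. Its total running time is $\widetilde O(m^{3/2}n^2R\delta^{-1})$.*

## 2 Related Work

**Matrix Sensing.** The number of rank-one measurements needed to recover a low-rank matrix is studied in [ZJD15, DLS23]. The closest work to ours is [QSZ23], which is the source of the algorithm, its implementation by maintaining residuals, and the running time in Theorem 1.2. Its potential was inspired by the linear programming algorithm of [CLS19]. We know of no other analysis of this algorithm.

**Asynchronous Iterations.** Maximum-norm analysis of coordinate updates in arbitrary order goes back to Chazan and Miranker [CM69]. Bertsekas [Ber83] proves convergence through nested boxes, passing to the next box after all coordinates have been updated; see also [BT89, Section 6.2]. Our induction follows that pattern. What we add is the observation that the normalized $\sinh$ step has such a family of boxes, spaced widely enough to give the rate of [QSZ23].

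**Randomized Coordinate Updates.** Measuring progress by the time needed to visit every coordinate is standard in the analysis of $Q$-learning and asynchronous value iteration [EM03, TYS22]. For diagonally dominant linear systems, Frommer and Szyld [FS22] analyze randomized Gauss–Seidel using weighted $\ell_1$ norms of the residual. Our proofs invoke no result from any of these papers.

## 3 Preliminary

**Notations.** We write $[m]=\{1,\dots,m\}$, apply $\sinh$ to vectors entrywise, and let $\widetilde O$ hide logarithmic factors. As in [QSZ23], arithmetic operations and scalar function evaluations have unit cost. We assume $\delta\le R$, since otherwise $A=0$ satisfies (1).

### 3.1 A property of sinh

**Fact 3.1.** *If $0\le y\le\min\{x,1\}$, then $\sinh(x+y)\le4\sinh x$.*

*Proof.* We have $\sinh(x+y)\le\sinh(x+y)+\sinh(x-y)=2\sinh x\cosh y$, and $\cosh 1<2$. ∎

### 3.2 A property of random batches

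Let $\mathcal B_1,\mathcal B_2,\dots$ be independent uniform $B$-element subsets of $[m]$. Cut this sequence into consecutive *windows* of length
$$L:=\lceil (m/B)\ln(8m)\rceil .$$
A window is *complete* if the union of its batches is $[m]$.

**Fact 3.2** (Coupon collecting). *Among any $\ell$ fixed windows, at least half are complete, except with probability at most $2^{-\ell/2}$.*

*Proof.* Each window is incomplete with probability at most $m(1-B/m)^L\le1/8$, independently of the others. A union bound over the sets of at least $\ell/2$ windows gives $2^\ell\cdot8^{-\ell/2}=2^{-\ell/2}$. ∎

## 4 Technique Overview

**The potential argument.** The proof in [QSZ23] tracks
$$\Phi_\lambda(A)=\sum_{i=1}^m\cosh\big(\lambda(u_i^\top Au_i-b_i)\big).$$
It expands $\Phi_\lambda$ to second order, splits the Hessian term into diagonal and off-diagonal parts, and averages over the batch. It then bounds the second-order term using the gradient norm, and bounds the gradient norm from below using $\Phi_\lambda$. Finally, it solves a recursion for $\mathbb E[\Phi_\lambda]$ and converts the result into a bound on the residuals. We need none of these steps.

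**Shrinking cubes.** For orthonormal vectors, an iteration moves each sampled residual in the direction of zero by at most the step size $h$, and leaves the others unchanged. Suppose all residuals lie in a cube centered at zero. A residual near the boundary has, up to a constant factor, the largest $\sinh$ value. It therefore moves by $\Omega(h/\sqrt m)$ when sampled, so each complete window shrinks the cube by that amount. With $h=\delta$, we need $O(\sqrt mR/\delta)$ windows of $\widetilde O(m/B)$ iterations each.

## 5 Stochastic gradient descent

This section proves Theorem 6.1 of [QSZ23]. The case $B=m$ gives their Theorem 5.1 on gradient descent.

**Theorem 5.1** (Orthogonal measurements). *Let $u_1,\dots,u_m\in\mathbb R^n$ be orthonormal, let $|b_i|\le R$ for all $i$, and let $B\in[m]$. Run Algorithm 1 with $h=\delta$ and any $0<\lambda\le4\sqrt m/\delta$ for*
$$T=2\lceil8\sqrt mR/\delta\rceil\cdot L=O\big(m^{3/2}B^{-1}R\delta^{-1}\log(2m)\big)$$
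*iterations. Each iteration takes $O(Bn^2)$ time, and the output satisfies (1) with probability at least $1-2^{-8\sqrt mR/\delta}$. If $B=m$, then $\lceil8\sqrt mR/\delta\rceil$ iterations suffice with certainty.*

Section 5.1 recalls the algorithm and its cost. Section 5.2 proves the one-step lemma, and Section 5.3 iterates it.

### 5.1 Algorithm

The update in [QSZ23] subtracts $\epsilon$ times the unbiased mini-batch gradient of $\Phi_\lambda$, divided by the Frobenius norm of the full gradient. Setting $h:=\epsilon m/B$ and cancelling a factor $\lambda$ gives the following form.

> **Algorithm 1** ([QSZ23, Algorithms 2 and 4]). Parameters: $B,\lambda,h,T$.
>
> 1. Set $A_1\gets(\max_i b_i)\cdot I$.
> 2. For $t=1,\dots,T$:
>    - Let $z_{t,i}=u_i^\top A_tu_i-b_i$, $\;s_t=\sinh(\lambda z_t)$ and $N_t=\big\|\sum_{i=1}^m s_{t,i}u_iu_i^\top\big\|_F$.
>    - Draw a fresh uniform $B$-element subset $\mathcal B_t\subseteq[m]$.
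>    - Set $A_{t+1}\gets A_t-\frac{h}{N_t}\sum_{j\in\mathcal B_t}s_{t,j}u_ju_j^\top$. If $N_t=0$, set $A_{t+1}\gets A_t$ instead.
> 3. Return $A_{T+1}$.

The initial residual satisfies $\|z_1\|_\infty\le2R$. With $G_{ij}:=\langle u_i,u_j\rangle^2$, the definitions give
$$N_t^2=\sum_{i,j}G_{ij}s_{t,i}s_{t,j},\qquad z_{t+1,i}=z_{t,i}-\frac h{N_t}\sum_{j\in\mathcal B_t}G_{ij}s_{t,j}.\tag{2}$$

**Lemma 5.2** (Running time). *If $m\le n$, then Algorithm 1 can be implemented with $O(mn^2)$ preprocessing time and $O(Bn^2)$ time per iteration.*

*Proof.* Compute $G$, $A_1$ and $z_1$ once. In each iteration, Eq. (2) yields $N_t$ and $z_{t+1}$ in $O(m^2)$ time. The $B$ rank-one updates take $O(Bn^2)$ time. ∎

### 5.2 Analysis of One Iteration

Define $F_h:\mathbb R^m\to\mathbb R^m$ by $F_h(0)=0$ and
$$F_h(z):=z-h\,\frac{\sinh(\lambda z)}{\|\sinh(\lambda z)\|_2}\qquad(z\neq0).$$
For orthonormal vectors we have $G=I$, so Eq. (2) reads
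$$z_{t+1,i}=\begin{cases}F_h(z_t)_i&\text{if } i\in\mathcal B_t,\\ z_{t,i}&\text{otherwise.}\end{cases}\tag{3}$$

**Lemma 5.3** (Shrinking cube). *Let $\lambda>0$, $r\ge h>0$ and $0<\gamma\le\min\{h/(4\sqrt m),\,1/\lambda\}$. Then*
$$\|z\|_\infty\le r+\gamma\quad\Longrightarrow\quad\|F_h(z)\|_\infty\le r.$$

*Proof.* Let $z\ne0$ and fix $i$. Since $F_h$ is odd, we may assume $z_i\ge0$. Then $F_h(z)_i=z_i-d$ with $0\le d\le h$, so $-r\le F_h(z)_i\le z_i$. This settles the case $z_i\le r$. If $z_i>r$, then
$$d\;\ge\;\frac{h\,\sinh(\lambda r)}{\sqrt m\,\sinh(\lambda r+\lambda\gamma)}\;\ge\;\frac h{4\sqrt m}\;\ge\;\gamma,$$
where the first step uses $z_i>r$ and $\|z\|_\infty\le r+\gamma$, and the second uses Fact 3.1 with $\lambda\gamma\le\min\{\lambda r,1\}$. Hence $z_i-d\le r$. ∎

### 5.3 Convergence for multiple iterations

**Lemma 5.4** (Convergence). *Let the $u_i$ be orthonormal and let $|b_i|\le R$ for all $i$. For any $\lambda,h>0$, put $\gamma=\min\{h/(4\sqrt m),\,1/\lambda\}$. If $K\ge2R/\gamma$ is an integer and $T\ge2KL$, then $\|z_{T+1}\|_\infty\le h$ with probability at least $1-2^{-K}$.*

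*Proof.* Suppose that a window starts with $\|z_t\|_\infty\le r+\gamma$, where $r\ge h$. By Eq. (3) and Lemma 5.3, an iteration puts the sampled coordinates into $[-r,r]$ and leaves the others unchanged. Hence the bound $r+\gamma$ persists, and each coordinate stays in $[-r,r]$ from the next time it is sampled. Once a complete window has passed, the residual has maximum norm at most $r$ at all later times.

Initially $\|z_1\|_\infty\le2R\le h+K\gamma$. Apply the previous paragraph with $r=h+(K-1)\gamma,\ \dots,\ h+\gamma,\ h$ in turn. After $K$ complete windows, the maximum norm is at most $h$ and remains so. By Fact 3.2, the first $2K$ windows include $K$ complete ones with probability at least $1-2^{-K}$. ∎

*Proof of Theorem 5.1.* Orthonormality forces $m\le n$, so Lemma 5.2 gives the cost. Apply Lemma 5.4 with $h=\delta$, $\gamma=\delta/(4\sqrt m)$ and $K=\lceil8\sqrt mR/\delta\rceil$. If $B=m$, then $z_{t+1}=F_h(z_t)$, and $K$ applications of Lemma 5.3 suffice. ∎

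**Remark 5.5** (Parameters). Lemma 5.4 also covers the smaller step used in [QSZ23], where $\lambda=\Theta(\delta^{-1}\log(2m))$ and $h=c/\lambda\le\delta$ for a small constant $c$. With that step our count has one more factor of $\log(2m)$, and is still $\widetilde O(m^{3/2}B^{-1}R\delta^{-1})$.

## Appendix

**Roadmap.** The proof of Theorem 5.1 is complete above. Appendix A extends the result to nearly orthogonal vectors by treating the off-diagonal entries of $G$ as a small additive error in Eq. (3).

## A Stochastic Gradient Descent for Nearly Orthogonal Measurements

**Theorem A.1** (Nearly orthogonal measurements). *Let $u_1,\dots,u_m\in\mathbb R^n$ be unit vectors with $|\langle u_i,u_j\rangle|\le\rho:=1/(10m)$ for $i\ne j$. Let $|b_i|\le R$ for all $i$, and let $B\in[m]$. Run Algorithm 1 with $0<h\le\delta/3$ and $0<\lambda\le5\sqrt m/h$ for $T=WL$ iterations, where $W=\lceil40\sqrt mR/h\rceil$. Each iteration takes $O(Bn^2)$ time, and the output satisfies (1) with probability at least $1-2^{-8\sqrt m}$.*

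The choice $h=\delta/3$ gives $T=O(m^{3/2}B^{-1}R\delta^{-1}\log(2m))$. Below we assume the hypotheses of Theorem A.1 and put $\gamma:=h/(5\sqrt m)$.

### A.1 Analysis of One Window

**Lemma A.2** (Progress in a window). *Suppose the residual has maximum norm at most $M$ at the start of a window, where $M\ge2h$. At the end of the window, its maximum norm is at most $M+\gamma/4$. If the window is complete, it is at most $M-3\gamma/4$.*

*Proof.* By Eq. (2) and Cauchy–Schwarz,
$$\big|N_t^2-\|s_t\|_2^2\big|\le\rho^2\|s_t\|_1^2\le0.01\|s_t\|_2^2 .$$
Thus $h_t:=h\|s_t\|_2/N_t$ lies in $[0.8h,1.25h]$, where we set $h_t:=h$ if $z_t=0$. By Eq. (2) again, Eq. (3) holds with $h_t$ in place of $h$, up to an error in each coordinate of at most
$$h_tB\rho^2\le\nu:=\frac{hB}{80m^2}.$$
Since $LB\le m(1+\ln(8m))\le4m^{3/2}$, we have $L\nu\le\gamma/4$.

We claim that after $p$ iterations of the window:

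- every coordinate has absolute value at most $M+p\nu$;
- every coordinate already sampled in the window has absolute value at most $r_p:=M+p\nu-\gamma$.

This holds for $p=0$. Assume it for $p$, and let $t$ be the next iteration. Lemma 5.3 applies with step $h_t$ and radius $r_p$, because $r_p\ge1.8h\ge h_t$ and $\gamma\le\min\{h_t/(4\sqrt m),1/\lambda\}$. So the error-free update puts the sampled coordinates into $[-r_p,r_p]$ and leaves the others unchanged. The error adds at most $\nu$ to each absolute value, which proves the claim for $p+1$. Taking $p=L$ gives the lemma. ∎

### A.2 Convergence for multiple windows

*Proof of Theorem A.1.* The Gram matrix $(\langle u_i,u_j\rangle)_{i,j}$ is strictly diagonally dominant and hence invertible. So $m\le n$, and Lemma 5.2 gives the cost.

Let $M_k$ be the maximum norm of the residual after $k$ windows. Put $\xi_k=-3\gamma/4$ if window $k$ is complete, and $\xi_k=\gamma/4$ otherwise. We have $M_0\le2R$, and Lemma A.2 gives
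$$M_k\le\max\{M_{k-1},2h\}+\xi_k .$$
Let $S_\ell$ be the sum of the last $\ell$ terms of $\xi_1,\dots,\xi_W$. Unrolling the inequality, as for Lindley's recursion [Lin52], yields
$$M_W\le\max\Big\{2R+S_W,\;2h+\max_{1\le\ell\le W}S_\ell\Big\}.\tag{4}$$

For $\ell\le20\sqrt m$, we always have $S_\ell\le\ell\gamma/4\le h$. If at least half of the last $\ell$ windows are complete, then $S_\ell\le-\ell\gamma/4$. By Fact 3.2, this holds simultaneously for all $20\sqrt m<\ell\le W$, except with probability at most
$$\sum_{\ell>20\sqrt m}2^{-\ell/2}\le4\cdot2^{-10\sqrt m}\le2^{-8\sqrt m}.$$
This range includes $\ell=W$, since $h\le R$. Outside the exceptional event we therefore have $S_W\le-W\gamma/4\le-2R$, and $S_\ell\le h$ for every $\ell$. Eq. (4) gives $M_W\le3h\le\delta$, which is (1). ∎
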